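\documentclass[runningheads,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\spnewtheorem{observation}[theorem]{Observation}{\bfseries}{\itshape}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\seen}{seen}
\DeclareMathOperator{\pure}{pure}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\Ball}{Ball}
\DeclareMathOperator{\Sph}{Sph}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Uf}{\widehat{\mathcal{U}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\newcommand{\defproblem}[3]{%
  \par\medskip\noindent\fbox{\begin{tabular}{@{}l@{~~}p{0.8\linewidth}@{}}
    \textsf{\bfseries Problem:} & \textsc{#1}\\
    \textsf{\bfseries Input:} & #2\\
    \textsf{\bfseries Task:} & #3
  \end{tabular}}\par\medskip}

\begin{document}

\title{Choosing Before the Cut:\texorpdfstring{\\}{ }
  A Prophet Inequality for Controller Placement}
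\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Prophet Inequality for Controller Placement}
\institute{}
\maketitle

\begin{abstract}
In the controller placement game, a defender puts $k$ controllers on a graph,
an attacker deletes $\ell$ vertices, and the defender scores the number of
vertices that can still reach a controller. This is ``I cut, you choose'' with
a chooser who does not see the cut. We bound the cost of this blindness. On
every graph, a randomizing blind defender who faces $\ell$ deletions secures
in expectation $c\cdot(1-\varrho)$ times the score of an informed defender who
faces $L\ge\ell$ deletions, where $\varrho=\ell/(L+1)$ and $c>1/2$. The factor
$c$ equals~$1$ for $k=1$. It tends to~$1$, uniformly in~$k$, both as
$\varrho\to0$ and as $\varrho\to1$. No factor $c(k,\varrho)>1$ is possible.

The same comparison leads to polynomial-time algorithms on arbitrary graphs.
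For $0<\eps<1$, we compute a mixed defense that secures a $1-\eps$ fraction of
the informed score for some $L=O(\eps^{-1}\ell\log(2+\ell/(\eps^2k)))$, and
one that secures an $\Omega(\eps/\log(2+\ell/k))$ fraction as soon as
$L\ge(1+\eps)\ell$. On graphs that exclude a fixed minor, randomized
algorithms avoid the logarithms. If $k\ge14\ell/\eps^2$ and $L\ge6\ell/\eps$,
a pure defense secures the $1-\eps$ fraction. With equal attack budgets, in
contrast, optimal mixed defenses on $n$-vertex graphs cannot be approximated
within $n^{1/2-\eps}$ in polynomial time unless $\mathsf{P}=\mathsf{NP}$.
\end{abstract}

\section{Introduction}

The oldest protocol of fair division lets one agent cut a cake and the other
agent choose a piece~\cite{Steinhaus}. The protocol protects the chooser
because she sees the pieces before she decides. This remains true when the
cake is a graph and the pieces must be connected~\cite{Bouveret}: however the
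graph has been cut, she can take its largest parts.

A network operator is a chooser without this protection. In the game of Fortz,
Mycek, Pi\'oro, and Tomaszewski~\cite{Fortz}, a defender installs $k$
controllers on the vertices of a network, and an attacker deletes $\ell$
vertices. The defender keeps those components of the remaining graph that
contain a controller, and her payoff is their total size. The controllers have
to be in place before the attack happens.

The game has three values, one for each order of play. The defender does worst
if she must reveal her placement, and best if she may look at the attack
first. The simultaneous game, in which both players randomize, lies in
between. Gutowski, Junosza-Szaniawski, Lauerbach, and Wolff~\cite{GJLW}
recently studied the complexity of all three. They proved
$\Sigma_2^{\mathsf P}$-completeness when the defender moves first and
$\mathsf{NP}$-completeness when the attacker moves first. For the simultaneous
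game, they gave an exponential-time upper bound and showed that best responses
are $\mathsf{NP}$-hard to find. This leaves the operator with two questions.
How much does she lose by not seeing the attack? Can she efficiently compute a
defense of guaranteed quality on a general network?

At first sight, the loss is unbounded. Suppose that the network consists of
$\ell+1$ large stars and that there is one controller. An informed defender
always keeps a whole star, whereas a blind defender keeps one with probability
$1/(\ell+1)$. However, one additional deletion ruins the informed defender,
too. We show that this is the only reason why blindness can be expensive. If
an informed defender can cope with a somewhat larger attack, then a blind
defender can cope with the actual one. Her strategy is simple in spirit: she
should \emph{choose where she would have cut}.

\paragraph{Our Contribution}
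Let $\val(k,\ell)$ be the value of the simultaneous game. Let $\seen(k,L)$ be
the value of the game in which the attacker deletes $L\ge\ell$ vertices and
the defender answers with full information. Put $\varrho=\ell/(L+1)$. Our main
result (Theorem~\ref{thm:main}) states that every graph satisfies
\[
  \val(k,\ell)\;\ge\;
  \max\Big\{\frac{k}{2k-1},\;1-3\sqrt{1-\varrho},\;1-36\varrho\Big\}
  \cdot(1-\varrho)\cdot\seen(k,L).
\]
The maximum cannot be replaced by anything larger than~$1$ that depends only
on $k$ and~$\varrho$ (Observation~\ref{obs:stars}). Thus, as a function of
these two parameters, we determine the price of blindness exactly for $k=1$,
within a factor of~$2$ in general, and asymptotically at both ends of the
range of~$\varrho$. For the attacker, the inequality says that a secret random
attack can be traded for a single announced attack of slightly larger size.

We then give polynomial-time algorithms for arbitrary graphs. All of them
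compete with $\seen(k,L)$, which is the largest of the three values for the
budget~$L$. Let $0<\eps<1$.
\begin{itemize}
\item A mixed defense secures $(1-\eps)\seen(k,L)$ for some
  $L=O\big(\frac{\ell}{\eps}\log(2+\frac{\ell}{\eps^2k})\big)$
  (Theorem~\ref{thm:alg}).
\item A mixed defense secures $\Omega(\eps/\log(2+\ell/k))\cdot\seen(k,L)$
  whenever $L\ge(1+\eps)\ell$ (Theorem~\ref{thm:slack}).
\item For $k>\ell$, a pure defense secures
  $\frac14(1-\ell/\min\{k,L+1\})\seen(k,L)$. It secures $(1-\eps)\seen(k,L)$
  if $k\ge14\ell/\eps^2$ and $L\ge6\ell/\eps$ (Theorem~\ref{thm:pure}).
\end{itemize}
Some slack in the budget is needed even for competing with the blind optimum:
unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm always secures
$\val(1,\ell)/n^{1/2-\eps}$ on $n$-vertex graphs (Theorem~\ref{thm:hard}).
Finally, on planar graphs and on all graphs that exclude a fixed minor,
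randomized algorithms achieve the first two guarantees without the logarithms
(Theorem~\ref{thm:minor}). Statements marked with~($\star$) are proved in the
appendix.

\paragraph{Related Work}
The game has mostly been approached by integer programming and the
double-oracle method~\cite{Fortz,Pioro}, which are exact but may take
exponential time. The polynomial-time algorithms in~\cite{GJLW} compute
responses to a fixed pure strategy. We know of no published bound of the above
kind, and of no published polynomial-time approximation for the simultaneous
game on general graphs. We do not address the exact complexity questions posed
in~\cite{GJLW}.

Comparisons between an uninformed and a clairvoyant decision maker are known
as \emph{prophet inequalities}, following Krengel and
Sucheston~\cite{Krengel}. Handicapping the clairvoyant side goes back to
Sleator and Tarjan~\cite{Sleator}. In network interdiction, Burch et
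al.~\cite{Burch} obtained bicriteria guarantees by replacing the attack budget
with a price, a device that we also use. Random vertices serve as witnesses
for small cuts in the detection sets of Kleinberg~\cite{Kleinberg} and in the
separator algorithm of Feige and Mahdian~\cite{Feige}. There the sample size
grows with the size of the cut, whereas $k$ may be much smaller than $\ell$ in
our mixed defenses.

For $k=1$, an attacker who moves first wants to break the graph into small
components. Logarithmic bicriteria approximations for such problems are due to
Even, Naor, Rao, and Schieber~\cite{Even} and to Lee~\cite{Lee}.
Theorem~\ref{thm:alg} builds on the same kind of metric relaxation. It
combines region growing~\cite{Leighton,Garg} with the solution of games by
no-regret learning~\cite{Freund,Zinkevich}. Theorem~\ref{thm:minor} uses
padded decompositions~\cite{Klein,Abraham} instead of region growing.
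Theorem~\ref{thm:pure} is a short consequence of the balanced crown
decomposition of Casel, Friedrich, Issac, Niklanovits, and Zeif~\cite{Casel}.

Three further ideas are borrowed. The case $k=1$ of Lemma~\ref{lem:half} rests
on the folklore exchange argument for minimum hitting sets.
Lemma~\ref{lem:large} uses a leave-one-out argument, as is common in learning
theory~\cite{Haussler}. The pruning in the proof of Theorem~\ref{thm:hard}
comes from the study of approximable sets~\cite{Beigel}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $G$ is a graph with vertex set $V$ and $n=|V|$, and $k$ and $\ell$
are positive integers. In algorithmic statements, we assume $k,\ell\le n$. We
identify components with their vertex sets, write $a^+=\max\{a,0\}$, and take
logarithms to base~$2$.

Our terminology follows~\cite{GJLW}. \emph{Defenses} and \emph{attacks} are
subsets of~$V$. A \emph{$k$-defense} has at most $k$ elements, called
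controllers, and an \emph{$\ell$-attack} has at most $\ell$ elements. For an
attack~$A$, let $C_A(u)$ be the component of $G-A$ that contains~$u$, with
$C_A(u)=\emptyset$ for $u\in A$. Under a defense~$D$, the vertex $u$
\emph{survives} if $C_A(u)\cap D\neq\emptyset$, and it is \emph{disabled}
otherwise. The \emph{payoff} $\U(D,A)$ is the number of surviving vertices.
\emph{Mixed} strategies are probability distributions over pure ones, and $\U$
extends to them by taking expectations. A pure or mixed defense \emph{secures}
$\delta$ if its payoff is at least $\delta$ against every $\ell$-attack.

\paragraph{The Three Values}
For an attack $B$, let $\Top_k(B)$ be the total size of the $k$ largest
components of $G-B$. Here and below, ``the $k$ largest'' means all of them if
there are fewer than~$k$. This is the payoff of a best response to~$B$, and it
does not increase when $B$ grows. We define
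\begin{gather*}
  \pure(k,\ell)=\max_{|D|\le k}\,\min_{|A|\le\ell}\U(D,A),\qquad
  \val(k,\ell)=\max_{\mathcal D}\,\min_{|A|\le\ell}\U(\mathcal D,A),\\
  \seen(k,\ell)=\min_{|B|\le\ell}\Top_k(B),
\end{gather*}
where $\mathcal D$ ranges over the mixed $k$-defenses. Clearly,
$\pure(k,\ell)\le\val(k,\ell)\le\seen(k,\ell)$. By the minimax
theorem~\cite{Neumann}, there is a mixed $\ell$-attack against which no
$k$-defense gets more than $\val(k,\ell)$. We call such an attack
\emph{optimal}.

The next observation shows what one can hope for.

\begin{observation}\label{obs:stars}
  For all $k$, all $L\ge\ell$, and every $\gamma>0$, there is a graph with
  $\seen(k,L)>0$ and
  $\val(k,\ell)\le\big(1-\frac{\ell}{L+k}+\gamma\big)\seen(k,L)$.
\end{observation}
\begin{proof}
  Take $L+k$ disjoint stars with $s\ge1/\gamma$ vertices each. Every
  $L$-attack leaves $k$ of them intact, so $\seen(k,L)=ks$. If $\ell$
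  uniformly chosen centers are attacked, then the component of any fixed
  vertex has expected size at most $(1-\frac{\ell}{L+k})s+1$. \qed
\end{proof}

For $k=1$, the factor is $1-\varrho+\gamma$. For any other $k$, it approaches
this number when $\ell$ and $L+1$ grow in a fixed ratio~$\varrho$.

\paragraph{Problem Statements}
We consider the search versions of the two games in which the defender does
not see the attack.

\defproblem{CP(Blind Pure Defense)}
{A graph $G$, positive integers $k$ and $\ell$.}
{Find a $k$-defense that secures as much as possible.}

\defproblem{CP(Blind Mixed Defense)}
{A graph $G$, positive integers $k$ and $\ell$.}
{Find a mixed $k$-defense that secures as much as possible.}

Our algorithms describe a mixed defense as a convex combination of pure
defenses and of at most one strategy of the form ``draw $k$ independent
uniform vertices from the set~$X$''. Such a defense is easy to sample. For
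$k=1$, it is an explicit probability vector on~$V$.

\section{Pure Strategies}
\label{sec:pure}

A pure defense secures nothing if $\ell\ge k$, as the attacker can delete all
controllers. For $k>\ell$, we ask: Can a defender who reveals her placement
compete with one who sees the attack? We need the following form of the
balanced crown decomposition.

\begin{theorem}[Casel et al.~\cite{Casel}]\label{thm:crown}
  Given $G$ and a positive integer $\lambda$, one can compute in polynomial
  time a set $H\subseteq V$ and disjoint connected sets
  $R_1,\dots,R_j\subseteq V\setminus H$ with $\lambda\le|R_i|\le3\lambda-3$
  such that every component of $G-H$ either lies in $R=\bigcup_iR_i$, or
  avoids $R$ and has fewer than $\lambda$ vertices. One also obtains $|H|+j$
  disjoint connected sets in $G$ with at least $\lambda$ vertices each.
\end{theorem}

The last $|H|+j$ sets are the sets $R_i$ and the vertices of~$H$, each
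together with the components that the decomposition assigns to it.
In~\cite{Casel}, all components of $G$ are assumed to have at least $\lambda$
vertices; we set smaller ones aside beforehand. For $\lambda=1$, take $H=V$.

\begin{theorem}\label{thm:pure}
  There is a polynomial-time algorithm for \textsc{CP(Blind Pure Defense)}
  whose output secures
  \[
    \max\Big\{\frac14\Big(1-\frac{\ell}{N}\Big),\;
    1-\frac{3\ell}{N}-\frac{N}{k}\Big\}\cdot\seen(k,L)
  \]
  for all integers $L$ and $N$ with $\ell<N\le\min\{k,L+1\}$. In particular,
  for $0<\eps<1$, it secures $(1-\eps)\seen(k,L)$ if $L\ge6\ell/\eps$ and
  $k\ge14\ell/\eps^2$.
\end{theorem}
\begin{proof}
  For a family of at most $k$ disjoint connected sets, define its \emph{score}
  as the total size that remains after its $\ell$ largest members are
  discarded. One controller in each member secures the score. For every
  $\lambda\in\{1,\dots,n\}$, we apply Theorem~\ref{thm:crown}, call the
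  components of $G-H$ outside $R$ \emph{crumbs}, and form three families:
  \begin{itemize}
  \item $\mathcal F_1$ consists of $\min\{k,|H|+j\}$ of the sets of size at
    least $\lambda$;
  \item $\mathcal F_2$ consists of the $k$ largest crumbs;
  \item $\mathcal F_3$ consists of $R_1,\dots,R_j$ and the $k-j$ largest
    crumbs, provided that $j\le k$.
  \end{itemize}
  We return the defense that belongs to the family with the highest score.

  Let $M=\seen(k,L)$, and assume that $M>0$. Let $s$ be the total size
  of~$\mathcal F_2$. If $|H|+j\ge N$, then $\mathcal F_1$ has score at least
  $(N-\ell)\lambda$. Otherwise, $|H|\le L$ and $j<N\le k$, and hence
  \begin{equation}\label{eq:crumbs}
    M\le\Top_k(H)\le|R|+s.
  \end{equation}

  Consider $\lambda=\lceil M/(4N)\rceil$. In the first case, the score of
  $\mathcal F_1$ is at least $(1-\ell/N)M/4$. In the second case,
  $|R|\le3N(\lambda-1)\le3M/4$, so $s\ge M/4$ by~\eqref{eq:crumbs}. Every
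  crumb has size at most $M/(4N)$, so $\mathcal F_2$ has score at least
  $(1-\ell/N)M/4$.

  Now consider $\lambda=\lceil M/N\rceil$. In the first case, the score of
  $\mathcal F_1$ is at least $(1-\ell/N)M$. In the second case, $\mathcal F_3$
  has total size at least $|R|+(1-j/k)s\ge(1-N/k)M$, and its members have size
  at most $3M/N$. This gives the second term of the maximum. For the last
  statement, take $N=\lceil6\ell/\eps\rceil\le7\ell/\eps$. \qed
\end{proof}

\section{Mixed Strategies}
\label{sec:mixed}

In this section, we prove our main result. It makes no assumption on the
relation between $k$ and~$\ell$.

\begin{theorem}\label{thm:main}
  Let $G$ be a graph, let $k$ and $\ell\le L$ be positive integers, and let
  $\varrho=\ell/(L+1)$. Then
  \[
    \val(k,\ell)\ge
    \max\Big\{\frac{k}{2k-1},\;1-3\sqrt{1-\varrho},\;1-36\varrho\Big\}
    \cdot(1-\varrho)\cdot\seen(k,L).
  \]
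\end{theorem}

The three terms follow from Lemmas~\ref{lem:half}, \ref{lem:tight},
and~\ref{lem:loose}. For the first one, the defender computes an attack and
then draws her controllers independently, without even knowing~$\ell$.

\begin{lemma}\label{lem:half}
  For all $G$, $k$, and $L$, there is a distribution $p$ on $V$ such that a
  defense $D$ of $k$ independent samples from $p$ satisfies, for every
  attack~$A$,
  \[
    \E\,\U(D,A)\ge\frac{k}{2k-1}\Big(1-\frac{|A|}{L+1}\Big)\seen(k,L).
  \]
\end{lemma}
\begin{proof}
  Let $M=\seen(k,L)$. We may assume that $M>0$.

  First, let $k=1$. Let $X$ be a smallest set such that all components of
  $G-X$ have fewer than $M$ vertices. Then $|X|\ge L+1$. Let $p$ be uniform
  on~$X$. Given~$A$, let $Y$ be the union of the components of $G-A$ with at
  least $M$ vertices. Deleting $A\cup(X\cap Y)$ leaves no component of size at
  least~$M$. The minimality of $X$ gives $|X\cap Y|\ge|X|-|A|$. So the
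  controller lies in $Y$ with probability at least $1-|A|/(L+1)$.

  Now let $k\ge2$. Put $\tau=M/(2k-1)$ and $\lambda=(k-1)\tau/(L+1)$. For an
  attack~$B$, define
  \[
    \Phi(B)=\lambda|B|+\sum_{Q\text{ component of }G-B}(|Q|-\tau)^+.
  \]
  Let $X$ minimize $\Phi$, and let $I=\Phi(X)$. We have
  \begin{equation}\label{eq:I}
    I\ge(k-1)\tau=\lambda(L+1).
  \end{equation}
  Indeed, this is clear if $|X|>L$. Otherwise, the sum in $\Phi(X)$ is at
  least $\Top_k(X)-k\tau\ge M-k\tau=(k-1)\tau$.

  We distribute $I$ over the vertices. Let $\mu(u)=\lambda$ for $u\in X$, and
  let $\mu(u)=(1-\tau/|C_X(u)|)^+$ for $u\notin X$. Then $\mu(V)=I$, and we
  set $p=\mu/I$.

  Fix an attack $A$. For a component $C$ of $G-A$, let
  \[
    t_C=\min\{\mu(C),\,(|C|-\tau)^+\}/I\;\in[0,1].
  \]
  We extend $A$ to an attack $B$ by adding $X\cap C$ for every $C$ with
  $\mu(C)<(|C|-\tau)^+$. Consider such a~$C$. Every component $P$ of
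  $G[C\setminus X]$ lies in a component of $G-X$. Hence
  $(|P|-\tau)^+=|P|\,(1-\tau/|P|)^+\le\mu(P)$. The added vertices and the
  components inside $C$ thus contribute at most $\mu(C)=t_CI$ to~$\Phi(B)$.
  Every other $C$ is a component of $G-B$ and contributes exactly~$t_CI$.
  Therefore, $I\le\Phi(B)\le\lambda|A|+I\sum_Ct_C$, and \eqref{eq:I} yields
  \begin{equation}\label{eq:sum}
    \sum_Ct_C\ge1-\frac{|A|}{L+1}.
  \end{equation}

  Let $C$ be a component with $t=t_C>0$. By~\eqref{eq:I}, we have
  $|C|\ge\tau+tI\ge\tau(1+(k-1)t)$. Moreover, $p(C)\ge t$. If $Z$ is binomial
  with parameters $k$ and~$t$, then $C$ receives a controller with probability
  at least
  \[
    \Pr[Z>0]\ge\frac{(\E Z)^2}{\E Z^2}=\frac{kt}{1+(k-1)t}.
  \]
  So $C$ contributes at least $k\tau t_C$ to the expected payoff. Summing over
  all $C$ and using~\eqref{eq:sum} completes the proof. \qed
\end{proof}

The strategy above is built from an optimal attack. Next, we show that
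\emph{any} sufficiently destructive attack is a good place for controllers.
Its size enters the guarantee only as a factor. We will use this again in our
algorithms.

\begin{lemma}\label{lem:any}
  Let $X$ be an attack with $\Delta:=\seen(k,L)-\Top_k(X)>0$. Then $|X|>L$,
  and a defense $D$ of $k$ independent uniform vertices of $X$ satisfies, for
  every attack~$A$,
  \[
    \E\,\U(D,A)\ge\frac{L+1-|A|}{|X|}\cdot\Delta.
  \]
\end{lemma}
\begin{proof}
  The bound $|X|>L$ follows from the definition of $\seen(k,L)$. Fix~$A$. Call
  a family $\mathcal J$ of components of $G-A$ \emph{light} if its $k$ largest
  members have total size less than~$\Delta$. For a light family, consider the
  attack $B=A\cup(X\setminus\bigcup\mathcal J)$. Every component of $G-B$
  belongs to $\mathcal J$ or lies in a component of $G-X$. Hence
  $\Top_k(B)<\Delta+\Top_k(X)=\seen(k,L)$, and so $|B|\ge L+1$. It follows
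  that a uniform vertex of $X$ lies in a component of $G-A$ outside
  $\mathcal J$ with probability at least $\pi=(L+1-|A|)/|X|$. Note that
  $\pi\le1$.

  We draw the controllers one by one and \emph{collect} some of the components
  that they hit. Let $j$ be the number of collected components, and let $s$ be
  their total size. Before each draw, we have $j<k$. If $s\ge\Delta$, we
  declare the draw \emph{successful} and collect nothing. Otherwise, let
  $\theta=(\Delta-s)/(k-j)$. The draw is then successful if it hits an
  uncollected component of size at least~$\theta$, and we collect this
  component.

  Collecting a component never increases~$\theta$. Thus, as long as
  $s<\Delta$, we have $\theta\le\Delta/k$, and all collected components have
  size at least~$\theta$. The collected components and the components of size
  less than $\theta$ therefore form a light family, since its $k$ largest
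  members have total size less than $s+(k-j)\theta=\Delta$. So every draw is
  successful with probability at least~$\pi$.

  After the last draw, either $s\ge\Delta$, or the number of successes is
  $j<k$ and $s=\Delta-(k-j)\theta\ge j\Delta/k$. In both cases, the payoff is
  at least $\Delta/k$ times the number of successes. Its expectation is thus
  at least~$\pi\Delta$. \qed
\end{proof}

The two lemmas complement each other. If a slightly larger attack destroys
almost everything, then Lemma~\ref{lem:any} is nearly tight. If it does not,
then Lemma~\ref{lem:half} can be applied with more room in the budget.

\begin{lemma}\label{lem:tight}
  In the setting of Theorem~\ref{thm:main}, we have
  \[
    \val(k,\ell)\ge\big(1-3\sqrt{1-\varrho}\,\big)(1-\varrho)\seen(k,L).
  \]
\end{lemma}
\begin{proof}
  Let $\omega=\val(k,\ell)$, $z=\sqrt{2(1-\varrho)}$, and
  $L'=\lfloor(1+z)(L+1)\rfloor$. Write $M=\seen(k,L)$ and $M'=\seen(k,L')$.
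  Since $\ell/(L'+1)\le1/(1+z)$, Lemma~\ref{lem:half} gives
  \[
    M'\le\frac{2(1+z)}{z}\,\omega=\frac{z(1+z)}{1-\varrho}\,\omega.
  \]
  If $M'<M$, we apply Lemma~\ref{lem:any} to an $L'$-attack $X$ with
  $\Top_k(X)=M'$ and obtain $M-M'\le\frac{1+z}{1-\varrho}\,\omega$. This
  inequality is trivial if $M'\ge M$. Adding the two bounds yields
  $\omega\ge(1-\varrho)M/(1+z)^2$. Finally,
  $(1+z)^{-2}\ge1-2z\ge1-3\sqrt{1-\varrho}$. \qed
\end{proof}

For small $\varrho$, identically distributed independent controllers do not
suffice. On $k$ disjoint cliques of equal size, they miss an expected fraction
of at least $(1-1/k)^k$ of the vertices even if there is no attack. We
therefore argue from the side of the attacker. We merge samples of a mixed
attack into a single attack $B$ such that a good response to $B$ is also good
against a fresh sample.

Fix a threshold $\tau>0$. A component is \emph{large} if it has more than
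$\tau$ vertices, and \emph{small} otherwise. Let $W(B)$ be the union of the
large components of $G-B$. Let $D_B$ be the random defense that contains one
uniform vertex from each of these components, chosen independently. Let
$\miss(B,A)$ be the expected number of vertices of $W(B)$ that are disabled
under the defense $D_B$ and the attack~$A$.

\begin{lemma}[$\star$]\label{lem:large}
  Let $A$ be drawn from a mixed $\ell$-attack, let $B_0$ be an attack, and let
  $m$ be a positive integer. Then there is an attack $B'\supseteq B_0$ with
  $|B'|\le|B_0|+(2m-1)\ell$ and $\E\,\miss(B',A)\le3|W(B_0)|/m$.
\end{lemma}

There may be very many small components, and the attack may be aimed at
exactly those that the defender selects. An average over all of them is thus
of no use. We will make each of them safe individually.

\begin{lemma}\label{lem:loose}
  In the setting of Theorem~\ref{thm:main}, we have
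  \[
    \val(k,\ell)\ge(1-36\varrho)\seen(k,L).
  \]
\end{lemma}
\begin{proof}
  Let $\omega=\val(k,\ell)$ and $M=\seen(k,L)$. We may assume that $M>0$ and
  $\varrho<1/36$. Then $\omega>0$ by Lemma~\ref{lem:half}. Put
  \[
    m=\lfloor(1/\varrho-2)/3\rfloor\ge1,\qquad \tau=3\omega/k,\qquad
    \delta=\tau/m.
  \]
  Let $A$ be drawn from an optimal mixed $\ell$-attack, and let
  $x_u=\Pr[u\in A]$. Then $\sum_ux_u\le\ell$.

  Lemma~\ref{lem:half} gives $\omega\ge\seen(k,3\ell-1)/3$. So there is an
  attack $B_0$ with $|B_0|\le3\ell-1$ and $\Top_k(B_0)\le3\omega=k\tau$.
  Consequently, every attack that contains $B_0$ leaves fewer than $k$ large
  components, and $|W(B_0)|\le3\omega$. By Lemma~\ref{lem:large}, there is an
  attack $B'\supseteq B_0$ with
  \[
    |B'|\le(2m+2)\ell-1\qquad\text{and}\qquad\E\,\miss(B',A)\le9\omega/m.
  \]

  Let $W=W(B')$. Among all attacks $B$ with
  $B'\subseteq B\subseteq V\setminus W$, choose one that minimizes
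  \[
    \Psi(B)=\delta|B|+\sum_{u\notin W}x_u\,|C_B(u)|.
  \]
  The graphs $G-B$ and $G-B'$ have the same large components. From
  $\delta|B|\le\Psi(B)\le\Psi(B')\le\delta|B'|+\tau\ell$, we get
  $|B|\le(3m+2)\ell-1\le L$. Hence $\Top_k(B)\ge M$.

  We claim that every small component $Q$ of $G-B$ contains a vertex $r_Q$
  with $\E\,|Q\setminus C_A(r_Q)|\le\delta$. If $x$ vanishes on~$Q$, then $Q$
  is never attacked, and any of its vertices will do. Otherwise, consider
  adding $A\cap Q$ to~$B$. The new component of a vertex $u\in Q$ is contained
  in $Q\cap C_A(u)$. By the choice of~$B$,
  \[
    0\le\E\,\Psi\big(B\cup(A\cap Q)\big)-\Psi(B)
    \le\sum_{u\in Q}x_u\big(\delta-\E\,|Q\setminus C_A(u)|\big).
  \]
  So one of the brackets is non-negative, which proves the claim.

  The $k$ largest components of $G-B$ include all large ones. Take the defense
  $D_{B'}$, and add $r_Q$ for every small $Q$ among these components. This
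  gives a mixed $k$-defense. Its expected payoff against $A$ is at least
  $\Top_k(B)-9\omega/m-k\delta\ge M-12\omega/m$. As the attack is optimal,
  this payoff is at most~$\omega$. Since $m+12\ge1/(3\varrho)$, we conclude
  that
  \[
    \omega\ge\Big(1-\frac{12}{m+12}\Big)M\ge(1-36\varrho)M.
  \]
  This proves the lemma, and with it Theorem~\ref{thm:main}. \qed
\end{proof}

\section{Computing Mixed Strategies}
\label{sec:computing}

The proofs above rely on optimal attacks, which we cannot expect to find
efficiently. We therefore relax the attacker. A \emph{fractional
$\ell$-attack} is a vector $x\in\mathbb R_{\ge0}^V$ with $\sum_ux_u\le\ell$.
For $S\subseteq V$, we write $x(S)=\sum_{u\in S}x_u$. The length of a path is
the sum of $x$ over its vertices, including both ends. Let $d_x(S,u)$ be the
length of a shortest path from $S$ to~$u$, or $\infty$ if there is none.
Define
\[
  \Uf(D,x)=\sum_{u\in V}\big(1-d_x(D,u)\big)^+.
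\]
Each summand is a maximum of affine functions of~$x$, so $\Uf(D,\cdot)$ is
convex. If $x$ is the indicator vector of an attack~$A$, then
$\Uf(D,x)=\U(D,A)$.

\begin{lemma}[$\star$]\label{lem:round}
  Given a rational fractional $\ell$-attack $x$ and a rational number
  $r\in(0,1/8)$, one can compute in polynomial time a $k$-defense $D$ and an
  attack $X$ with
  \[
    \Uf(D,x)\ge(1-8r)\Top_k(X)\quad\text{and}\quad
    |X|\le\frac{\ell}{r}
    \Big(2+\Big\lceil\log\Big(2+\frac{\ell}{r^2k}\Big)\Big\rceil\Big).
  \]
\end{lemma}

From this lemma, we obtain strategies for both players at once.

\begin{theorem}\label{thm:alg}
  Given $G$, $k$, $\ell$, and a rational number $\eps\in(0,1)$, one can
  compute a mixed $k$-defense $\mathcal D$ and an attack $X$ such that
  $\mathcal D$ secures $(1-\eps)\Top_k(X)$ and
  \[
    |X|=O\Big(\frac{\ell}{\eps}\log\Big(2+\frac{\ell}{\eps^2k}\Big)\Big).
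  \]
  In particular, $\mathcal D$ secures $(1-\eps)\seen(k,L)$ for every
  $L\ge|X|$. The algorithm is deterministic, and its running time is
  polynomial in the input size and~$1/\eps$.
\end{theorem}
\begin{proof}
  We let the fractional attacker run online gradient descent~\cite{Zinkevich}.
  Put $r=\eps/9$, $s=\lceil n^2/r\rceil$, $T=s^2$, $\eta=1/(ns)$, and $x^1=0$.
  In round $t=1,\dots,T$, apply Lemma~\ref{lem:round} to $x^t$ to obtain $D_t$
  and~$X_t$. For every $u$ with $d_{x^t}(D_t,u)<1$, take a shortest path from
  $D_t$ to~$u$. Let $g^t$ be minus the sum of the indicator vectors of these
  paths. Then $g^t$ is a subgradient of $\Uf(D_t,\cdot)$ at~$x^t$, and
  $\|g^t\|^2\le n^3$. Let $x^{t+1}$ be the Euclidean projection of
  $x^t-\eta g^t$ onto the set of fractional $\ell$-attacks.

  The projection maps $y$ to $((y_u-\nu)^+)_{u\in V}$, where $\nu\ge0$ is the
  least number for which this vector is feasible. It multiplies the common
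  denominator of the entries by at most~$n$, so all numbers have polynomial
  length.

  Let $\mathcal D$ be uniform on $D_1,\dots,D_T$, and let $X$ be an attack
  $X_t$ with the least value of~$\Top_k$. Let $a$ be the indicator vector of
  an $\ell$-attack~$A$. The projection does not increase the distance to~$a$.
  Hence
  \[
    \Uf(D_t,x^t)-\U(D_t,A)\le\langle g^t,x^t-a\rangle
    \le\frac{\|x^t-a\|^2-\|x^{t+1}-a\|^2}{2\eta}+\frac{\eta n^3}{2}.
  \]
  The right-hand sides sum to at most $n/(2\eta)+\eta n^3T/2=n^2s\le rT$. It
  follows that $\U(\mathcal D,A)\ge(1-8r)\Top_k(X)-r$. If $\Top_k(X)\ge1$,
  this is at least $(1-\eps)\Top_k(X)$. If $\Top_k(X)=0$, there is nothing to
  prove. \qed
\end{proof}

The theorem also gives $\Top_k(X)\le\val(k,\ell)/(1-\eps)$. So the announced
attack $X$ is almost as harmful as the best secret $\ell$-attack.

Theorem~\ref{thm:alg} says nothing when $L$ is close to~$\ell$. With
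Lemma~\ref{lem:any}, we can move the logarithmic loss from the budget to the
payoff.

\begin{theorem}\label{thm:slack}
  There is a polynomial-time algorithm for \textsc{CP(Blind Mixed Defense)}
  whose output secures, for every $L\ge\ell$,
  \[
    \Omega\Big(\min\Big\{1,\;\frac{L+1-\ell}{\ell\,\log(2+\ell/k)}\Big\}\Big)
    \cdot\seen(k,L).
  \]
\end{theorem}
\begin{proof}
  Apply Theorem~\ref{thm:alg} with $\eps=1/2$ to obtain $\mathcal D$ and an
  attack $X$ of size $O(\ell\log(2+\ell/k))$. If $X=\emptyset$,
  return~$\mathcal D$. Otherwise, play $\mathcal D$ with probability~$1/2$,
  and play $k$ independent uniform vertices of $X$ with probability~$1/2$.

  Let $M=\seen(k,L)$. If $\Top_k(X)\ge M/2$, then the first part secures
  $M/8$. Otherwise, $X\ne\emptyset$, and the second part secures
  $\frac{M}{4}(L+1-\ell)/|X|$ by Lemma~\ref{lem:any}. \qed
\end{proof}

For $L=\ell$, this is an $O(\ell\log(2+\ell/k))$-approximation in the usual
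sense. We now show that a polynomial ratio cannot be avoided in this case. It
would not be enough to prove that the value of the game is hard to
approximate, because an algorithm may return a good defense without knowing
what it secures. The algorithm of Theorem~\ref{thm:slack} is an example.

\begin{theorem}\label{thm:hard}
  Let $\eps>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm
  computes, for every $G$ and $\ell$, a probability vector on $V$ that secures
  $\val(1,\ell)/n^{1/2-\eps}$.
\end{theorem}
\begin{proof}
  We may assume that $\eps<1/2$. We use such an algorithm to solve
  \textsc{IndependentSet}, where we must decide whether a graph $\Gamma$ on
  $m$ vertices has an independent set of size~$q\ge1$. Call a set
  $S\subseteq V(\Gamma)$ \emph{good} if it contains one. Fix an integer
  $N\ge2$, polynomial in~$m$, with $N^{2\eps}>2m^{3/2}$.

  Suppose that we are given sets $S_1,\dots,S_N\subseteq V(\Gamma)$ of size at
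  least~$q$. We first show how to discard one of them without discarding the
  only good one. Let $G_i$ arise from $\Gamma[S_i]$ by replacing every vertex
  with $N$ pairwise non-adjacent copies; copies of adjacent vertices are
  adjacent. Let $G$ consist of disjoint copies of $G_1,\dots,G_N$ and all
  edges between different~$G_i$. Then $qN^2\le n\le mN^2$. Set $\ell=n-qN$,
  run the algorithm to get~$p$, and discard a set $S_i$ for which $p(V(G_i))$
  is smallest.

  Assume that $S_j$ is the only good set. We claim that
  $\val(1,\ell)\ge1/(2m)$. Let the defender choose a uniform vertex of $G_j$
  or a uniform vertex of~$G$, with probability $1/2$ each. An $\ell$-attack
  leaves a set $Y$ of at least $qN$ vertices. If $Y\subseteq V(G_j)$, the
  first choice gives a payoff of at least $qN/(mN)\ge1/m$. In all other cases,
  $G[Y]$ has a component with at least $N$ vertices, and so the second choice
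  gives a payoff of at least $N^2/n\ge1/m$. Indeed, if $Y$ meets two of the
  graphs~$G_i$, then $G[Y]$ is connected. If $Y\subseteq V(G_i)$ with
  $i\ne j$, let $Z$ be the set of vertices of $S_i$ that have a copy in~$Y$.
  As $S_i$ is not good, $\Gamma[Z]$ has fewer than $q$ components. One of them
  has more than $N$ copies in~$Y$. It thus has at least two vertices, and so
  its copies in $Y$ induce a connected graph. This proves the claim.

  Now consider the attack that spares exactly the copies of $q$ independent
  vertices of~$S_j$. It leaves only isolated vertices of~$G_j$. Hence
  \[
    p(V(G_j))\ge\frac{1}{2m\,n^{1/2-\eps}}
    \ge\frac{N^{2\eps}}{2m^{3/2}N}>\frac1N,
  \]
  and $S_j$ is not discarded.

  To decide the instance, we maintain a list of sets, which initially contains
  only $V(\Gamma)$. For each vertex $u$ of $\Gamma$ in turn, we replace every
  set $S$ in the list by $S\setminus\{u\}$ and by the set obtained from $S$ by
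  removing the neighbors of~$u$. We drop all sets of size less than~$q$, and
  we discard sets as above until fewer than $N$ remain. If the list contains a
  good set before a round, then it also does so afterwards. In the end, all
  sets in the list are independent. So we have a yes-instance if and only if
  the final list is non-empty. \qed
\end{proof}

\section{Restricted Graph Classes}
\label{sec:restricted}

The logarithms in Section~\ref{sec:computing} come from
Lemma~\ref{lem:round} alone. We remove them for planar graphs and, more
generally, for graphs that exclude a fixed minor. We use the following known
result on padded decompositions.

\begin{theorem}[\cite{Klein,Abraham}]\label{thm:padded}
  For every graph $F$, there is a constant $\beta$ with the following
  property. Given an $F$-minor-free graph with positive edge lengths and a
  number $r>0$, one can sample in polynomial time a partition of the vertices
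  into clusters such that any two vertices of a cluster have distance at most
  $r$ in the graph and, for every vertex $u$ and every $s\ge0$, the ball of
  radius $s$ around $u$ meets more than one cluster with probability at
  most~$\beta s/r$.
\end{theorem}

\begin{theorem}\label{thm:minor}
  Fix a graph $F$. On $F$-minor-free graphs, Theorems~\ref{thm:alg}
  and~\ref{thm:slack} hold without the logarithmic factors, with constants
  that depend on $F$ and with randomized algorithms that run in expected
  polynomial time. In particular, given $L\ge\ell$, one can compute a mixed
  defense that secures $(1-O(\varrho))\seen(k,L)$ and one that secures
  $\Omega(1-\varrho)\seen(k,L)$, where $\varrho=\ell/(L+1)$.
\end{theorem}
\begin{proof}
  It suffices to prove Lemma~\ref{lem:round} with $|X|=O(\ell/r)$. Let
  $y_u=x_u+1/n$, so that $\sum_uy_u\le2\ell$. Give each edge $uv$ the length
  $(y_u+y_v)/2$, and apply Theorem~\ref{thm:padded}. Put $u$ into $X$ if
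  $y_u>r$ or if the ball of radius $y_u$ around $u$ meets more than one
  cluster. Then $\E|X|\le2(1+\beta)\ell/r$. We resample until $|X|$ is at most
  twice this bound.

  If an edge $uv$ with $y_u\ge y_v$ joins two clusters, then its length is at
  most~$y_u$, and so $u\in X$. Thus every component of $G-X$ lies in one
  cluster. Any two vertices $u$ and $v$ of such a component satisfy
  $d_x(\{u\},v)\le r+(y_u+y_v)/2\le2r$. Let $D$ contain one vertex from each
  of the $k$ largest components of $G-X$. Then $\Uf(D,x)\ge(1-2r)\Top_k(X)$.

  For the last statement, we may assume that $L<n$. The first defense is
  obtained by choosing $\eps$ as a sufficiently large constant times $\ell/L$;
  the bound is trivial if this number is at least~$1$. For the second defense,
  note that $\min\{1,(L+1-\ell)/\ell\}\ge1-\varrho$. \qed
\end{proof}

\section{Open Problems}

For $k\ge2$, Theorem~\ref{thm:main} falls short of the upper bound $1-\varrho$
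by a factor of less than~$2$, and we have not been able to close this gap. We
conjecture that $\val(k,\ell)\ge(1-\varrho)\seen(k,L)$ holds for every graph
and every~$k$.

On general graphs with $\ell$ much larger than~$k$, our algorithms lose a
logarithmic factor against Theorem~\ref{thm:main}. Is some unbounded loss
necessary in polynomial time?

With equal budgets and $k=1$, we have an $O(\ell\log(2+\ell))$-approximation,
whereas Theorem~\ref{thm:hard} excludes the ratio $\ell^{1/2-\eps}$ unless
$\mathsf P=\mathsf{NP}$. What is the right exponent?

\appendix

\section{Full Proofs}

\subsection*{Proof of Lemma~\ref{lem:large}}

We first bound $\miss$ by a sum over single vertices.

\begin{claim}
  For all attacks $A$ and $B$,
  \begin{equation}\label{eq:miss}
    \miss(B,A)\le\sum_{u\in W(B)}
    \frac{|C_B(u)\setminus C_A(u)|}{|C_B(u)\cup(C_A(u)\cap W(B))|}.
  \end{equation}
\end{claim}
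\begin{proof}
  A vertex of $A\cap W(B)$ contributes $1$ to both sides. Now let $C$ be a
  component of $G-A$ that meets $W(B)$, and let $Q_1,Q_2,\dots$ be the large
  components of $G-B$ that meet~$C$. Put $q_i=|Q_i|$, $c_i=|Q_i\cap C|$, and
  $c=\sum_ic_i$. Let $Z_i$ indicate that the controller of $Q_i$ lies in~$C$.
  These variables are independent, and $\E Z_i=c_i/q_i$. The indicator of the
  event that $C$ contains a controller equals
  \[
    \sum_i Z_i\cdot\frac{q_i}{q_i+\sum_{j\ne i}q_jZ_j}.
  \]
  By independence and Jensen's inequality, this event has probability at least
  $\sum_ic_i/(q_i+c-c_i)$. So the expected number of disabled vertices in
  $C\cap W(B)$ is at most
  \[
    c-\sum_i\frac{c\,c_i}{q_i+c-c_i}
    =\sum_ic_i\cdot\frac{q_i-c_i}{q_i+c-c_i}.
  \]
  This is exactly the contribution of $C\cap W(B)$ to the right-hand side
  of~\eqref{eq:miss}. \qed
\end{proof}

Next, we leave out one attack at a time.

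\begin{claim}
  Let $A_1,\dots,A_t$ be attacks. Put $W=W(B_0\cup\bigcup_jA_j)$ and
  $B^i=B_0\cup\bigcup_{j\ne i}A_j$. Then $W\subseteq W(B^i)$ for every~$i$,
  and
  \begin{equation}\label{eq:loo}
    \sum_{i=1}^t\miss(B^i,A_i)\le|W|+2\sum_{i=1}^t|W(B^i)\setminus W|.
  \end{equation}
\end{claim}
\begin{proof}
  The inclusion holds because components only shrink when an attack grows. We
  apply~\eqref{eq:miss} to each pair $(B^i,A_i)$. Every summand is at
  most~$1$, so the vertices outside $W$ contribute at most
  $\sum_i|W(B^i)\setminus W|$ in total.

  Fix $u\in W$, and let $S_j=(C_{B^j}(u)\setminus C_{A_j}(u))\cap W$. For
  $j\ne i$, we have $A_i\subseteq B^j$, and hence
  $S_j\subseteq C_{A_i}(u)\cap W(B^i)$. On the other hand, $S_i$ avoids
  $C_{A_i}(u)$ and lies in $C_{B^i}(u)$. So $S_1,\dots,S_t$ are pairwise
  disjoint, and all of them lie in the set whose size is the denominator of
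  the summand for $u$ and $(B^i,A_i)$. This summand is therefore at most
  \[
    \frac{|S_i|}{\sum_j|S_j|}+\frac{|C_{B^i}(u)\setminus W|}{|C_{B^i}(u)|},
  \]
  where we read $0/0$ as~$0$. For fixed~$u$, the first terms sum over $i$ to
  at most~$1$. For fixed~$i$, the second terms sum over $u\in W$ to at most
  $|W(B^i)\setminus W|$, because the vertices of one large component $Q$ of
  $G-B^i$ contribute at most $|Q\setminus W|$. This proves~\eqref{eq:loo}.
  \qed
\end{proof}

Now let $A_1,A_2,\dots$ be independent copies of~$A$. Put
$B_t=B_0\cup A_1\cup\dots\cup A_t$ and $w_t=\E|W(B_t)|$. The sequence $(w_t)$
is non-increasing, and $w_0=|W(B_0)|$. Take expectations in~\eqref{eq:loo}. By
symmetry, all indices $i$ contribute equally, and so
\[
  \E\,\miss(B_{t-1},A_t)\le\frac{w_t}{t}+2(w_{t-1}-w_t).
\]
The average of the right-hand side over $t=m+1,\dots,2m$ is at most $3w_0/m$.
Choose $t$ in this range such that the left-hand side is at most $3w_0/m$.
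Since $A_t$ is independent of $B_{t-1}$, some outcome $B'$ of $B_{t-1}$
satisfies $\E\,\miss(B',A)\le3w_0/m$. It contains~$B_0$, and it has at most
$|B_0|+(2m-1)\ell$ vertices. \qed

\subsection*{Proof of Lemma~\ref{lem:round}}

We repeatedly remove vertices from~$G$. For a vertex set $S$ of the current
graph and $\theta\ge0$, define
\begin{align*}
  \Ball(S,\theta)&=\{u: d_x(S,u)\le\theta\},\\
  \Sph(S,\theta)&=\{u: d_x(S,u)-x_u\le\theta<d_x(S,u)\},
\end{align*}
where distances are measured in the current graph. We omit the braces if $S$
is a single vertex. Every neighbor of the ball lies in the ball or in the
sphere. A vertex $u$ lies in the sphere for a set of radii of measure at
most~$x_u$. Both sets change only $O(n)$ times as $\theta$ grows, so we can
inspect all radii in polynomial time.

\paragraph{Step 1}
Move all vertices $u$ with $x_u\ge r$ from the graph to~$X$. There are at most
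$\ell/r$ of them. Let $G'$ be the remaining graph.

\paragraph{Step 2}
Put $\sigma=\ell/(rk)$. Call a vertex $v$ of $G'$ \emph{heavy} if
$x(\Ball(v,3r))>\sigma$. Let $Z$ be a maximal set of heavy vertices whose
balls of radius $3r$ are pairwise disjoint. Then $|Z|\le\ell/\sigma=rk$, and
every heavy vertex lies in $\Ball(Z,6r)$. By averaging, some
$\theta\in[6r,7r]$ satisfies $|\Sph(Z,\theta)|\le\ell/r$. Let
$Y=\Ball(Z,\theta)$. Add $\Sph(Z,\theta)$ to~$X$, and remove both sets from
the graph. If $Z=\emptyset$, both sets are empty. No heavy vertex remains.

\paragraph{Step 3}
Put $\alpha=\lceil\log(2+\sigma/r)\rceil/r$. While the graph is non-empty,
pick any vertex $v$ and a radius $\theta\in[r,2r]$ with
\begin{equation}\label{eq:grow}
  |\Sph(v,\theta)|\le\alpha\cdot x\big(\Ball(v,\theta)\cup\Sph(v,\theta)\big).
\end{equation}
Declare $\Ball(v,\theta)$ a \emph{cell} with \emph{center}~$v$, add
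$\Sph(v,\theta)$ to~$X$, and remove both sets from the graph. The cell
contains $v$ because $x_v<r$.

We show that such a radius exists. Suppose that \eqref{eq:grow} fails for all
$\theta\in[r,2r]$, and let
\[
  f(\theta)=\int_0^\theta|\Sph(v,s)|\,\mathrm ds
  \;\le\;x\big(\Ball(v,\theta)\cup\Sph(v,\theta)\big).
\]
Since \eqref{eq:grow} fails for $\theta=r$, there is a vertex
$u\in\Sph(v,r)$. For every $s\in[0,r]$, the first vertex at distance more than
$s$ on a shortest path from $v$ to $u$ lies in $\Sph(v,s)$. Hence $f(r)\ge r$.
The function $f$ is continuous and piecewise linear, and it satisfies
$f'>\alpha f$ on $[r,2r]$ wherever it is differentiable. Thus
$f(2r)\ge re^{\alpha r}>\sigma$. However, all vertices of
$\Ball(v,2r)\cup\Sph(v,2r)$ have distance at most $3r$ from $v$ in~$G'$. As
$v$ is not heavy, we get $f(2r)\le\sigma$, a contradiction.

\paragraph{Analysis}
The sets removed in different rounds of Step~3 are disjoint.
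By~\eqref{eq:grow}, this step adds at most $\alpha\ell$ vertices to~$X$.
Therefore $|X|\le2\ell/r+\alpha\ell$, which is the stated bound.

Every component of $G-X$ lies in $Y$ or in a cell. So $\Top_k(X)\le|Y|+b$,
where $b$ is the total size of the $k$ largest cells. Let $D$ consist of $Z$
and the centers of the $k-|Z|$ largest cells. These cells have total size at
least $(1-r)b$. Their vertices and the vertices of $Y$ have distance at most
$7r$ from $D$ in~$G$. Hence
\[
  \Uf(D,x)\ge(1-7r)\big(|Y|+(1-r)b\big)\ge(1-8r)\Top_k(X),
\]
as required. \qed

\end{document}
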